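# Kuhn–Tucker multipliers and saddle values without concavity

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the problem of maximizing $g(x)$ subject to inequalities $f_h(x)\ge 0$, and its Lagrangian
$$\phi(x,u)=g(x)+\sum u_hf_h(x).$$
Kuhn and Tucker [22] proved that, under a constraint qualification, a maximum $x^0$ has a multiplier $u^0\ge0$ for which $\phi(\cdot,u^0)$ is stationary at $x^0$. They also proved that, for concave functions, $x^0$ then maximizes $\phi(\cdot,u^0)$, so that the problem is equivalent to a saddle value problem. The weakest qualification that ensures stationarity is known [17]. The question taken up here is how much of the saddle value can be kept, without concavity, by a good choice of $u^0$.

Let the functions be twice continuously differentiable, and let $N$ be the subspace orthogonal to the gradients of the active constraints. If these gradients are independent, the Hessian of $\phi$ is negative semidefinite on $N$. If they satisfy only the Mangasarian–Fromovitz condition, each direction of $N$ has a multiplier that makes the Hessian nonpositive in that direction [11], [20]. But there may be no multiplier that serves for all directions [6], [7].

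Two remedies are known. Agrachev [1] and Arutyunov [8] allow the Hessian some eigenvalues of the wrong sign, and bound their number in terms of the corank of the Jacobian. This bound grows with the number of dependent constraints. Andreani, Martínez and Schuverdt [5] restrict instead the rank of the Jacobian near $x^0$. They conjectured that, under the Mangasarian–Fromovitz condition, one multiplier serves for all of $N$ if the rank rises by at most one. After partial results [10], [18], this was proved by Mascarenhas [23]; see also [19]. Recently Andreani, Haeser, da Rosa and Silveira [4, theorem 3.7] weakened the qualification to a constrained constant rank condition, again for a rise of at most one.

This paper gives the sharp result for every rise in rank. Suppose that the rank of the active gradients rises by at most $r\ge1$ near $x^0$, and that the maximum is calm (as it is under the qualifications just named). It is shown (in section 3) that

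> *there is a Kuhn–Tucker multiplier whose Hessian has at most $r-1$ positive eigenvalues on $N$, however many constraints there are.*

More precisely, every critical direction lies in a subspace of dimension at least $\dim N-r+1$ on which the Hessian for some one multiplier is negative semidefinite. The case $r=1$ contains the theorems of [23] and [4] just quoted. A passage to the limit in a penalty method, as in [5], yields $r$ eigenvalues in place of $r-1$; the conjecture was about this last unit. To my knowledge the bound $r-1$ has not been obtained before for $r\ge2$, except in terms of the corank. It is attained for every $r$ (section 5).

An equivalence follows (in section 4) between calm maxima of quadratic growth and strict local saddle values on flats of the stated dimension. For quadratic problems, the saddle inequalities hold on the entire flat (section 5). The eigenvalue bound holds with no qualification if the objective may receive the multiplier zero (section 6), and it extends to equations and cone constraints (section 7).

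The stronger conclusion has a price: second derivatives are needed, and calmness takes the place of the qualification of [22]. An example in section 5 shows that under the latter qualification alone no bound in terms of $r$ is possible.

NOTATION. Vectors are columns, an accent denotes transposition, and $y^-=\max(-y,0)$. A single prime on $F$ denotes its Jacobian, and a double prime on a function denotes its Hessian at $x^0$. From section 3 on, all functions are of class $C^2$ near $x^0$. Sign conditions $x_i\ge0$, if present, are counted among the constraints.

## 2. Convex families of quadratic forms

LEMMA 1. *Let $\mathcal H$ be a linear space of symmetric $\nu$ by $\nu$ matrices, and let $\rho\ge1$ be an integer such that*
$$\dim\{Hx: H\in\mathcal H\}\le\rho\quad\text{for all }x.$$
*Let $M_0$ be symmetric, and let $\mathcal M$ be a compact convex set of matrices of the form $tM_0+H$, with $t\ge0$ and $H\in\mathcal H$. Suppose that*
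$$\text{for each }x\text{ there is an }M\in\mathcal M\text{ with }x'Mx\le0.\tag{1}$$

(i) *Then some $M\in\mathcal M$ has at most $\rho-1$ positive eigenvalues.*

(ii) *If $\mathcal M\subset M_0+\mathcal H$, then for each vector $d$ such an $M$ can be found with $d'Md\le0$.*

For $\rho=1$, part (i) contains the lemma of Yuan [26] and its extension in [18]. The conjecture of [5] was settled by reduction to Yuan's case of a single parameter. No such reduction is available for larger $\rho$: the space of all forms in $\rho$ variables already has dimension $\rho(\rho+1)/2$.

The spectral sequence in the proof is a variant of that of Agrachev [1], [2]. What is added is that it can be formed over a cone of dimension $\rho$, in place of the whole family $\mathcal M$.

Cohomology means sheaf cohomology, with coefficients $\mathbb Z_2$ unless a sheaf is named. Besides its exact sequences and homotopy invariance, the following standard facts are used [14].

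(a) On an open subset of a compact polyhedron of dimension at most $\rho$, the groups $H_c^p$ vanish for $p>\rho$, for every sheaf.

(b) For a proper map $\pi$ of locally compact Hausdorff spaces, the stalk of $R^j\pi_*\mathbb Z_2$ is the $j$-th cohomology of the fiber. The Leray spectral sequence with terms $H_c^p(\text{base};R^j\pi_*\mathbb Z_2)$ converges to $H_c^{p+j}$ of the total space.

(c) If $T$ is a proper closed subset of a closed connected $k$-manifold $P$, then $H^k(P,T)$ maps onto $H^k(P)=\mathbb Z_2$.

PROOF OF LEMMA 1. One may assume $\rho\le\nu$. Let $\lambda_\rho(M)$ be the $\rho$-th largest eigenvalue of $M$; the object is to find $M$ with $\lambda_\rho(M)\le0$. Let $S$ be the unit sphere and $P$ the corresponding projective space, of dimension $\nu-1$. Take a basis $H_1,\dots,H_k$ of $\mathcal H$ and put
$$Q(x)=(x'H_1x,\dots,x'H_kx).$$
The derivative of $Q$ has rank at most $\rho$ everywhere. The two parts are proved together, by contradiction.

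*Step 1. Choice of $\eta$ and of a vertex $M^*$.* Suppose that (i) fails. By compactness there is $\eta>0$ with $\lambda_\rho(M)>\eta$ for all $M\in\mathcal M$. If $Q$ has zeros on $S$, choose among them one that maximizes $x'M_0x$, and let $M^*$ be a matrix given by (1) at that point. Otherwise let $M^*$ be any member of $\mathcal M$. Since $t\ge0$,
$$x'M^*x\le0\quad\text{whenever }x\in S,\ Q(x)=0.\tag{2}$$

Suppose instead that (i) holds but (ii) fails for some $d$, which can be taken in $S$. Then some $M^*\in\mathcal M$ has $d'M^*d>0$. By compactness there is $\eta>0$ such that $d'M^*d\ge2\eta$ and
$$\lambda_\rho(M)>\eta\quad\text{for all }M\in\mathcal M\text{ with }d'Md\le2\eta.$$
Here (2) holds as well, by (1), because all members of $M_0+\mathcal H$ take the same value at a zero of $Q$.

In either case, (2) provides $\delta>0$ such that
$$x'M^*x<\eta\quad\text{whenever }x\in S,\ |Q(x)|\le2\delta.\tag{3}$$

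*Step 2. A family of matrices over a cone.* Let $S_\delta=\{x\in S:|Q(x)|\ge\delta\}$, let $\theta(x)=Q(x)/|Q(x)|$ on $S_\delta$, and put
$$D=\theta(S_\delta),\qquad Y=\{0\}\cup\{sy:\ y\in D,\ 0\le s\le1\}.$$
The set $Y$ is compact, semialgebraic and star-shaped about $0$. By homogeneity it lies in the image of $Q$.

By Sard's theorem, no projection of that image on $\rho+1$ coordinates has an interior point. Hence $Y$ has dimension at most $\rho$. Being compact and semialgebraic, it is homeomorphic to a polyhedron [12].

Fix $y\in D$. On the compact set $\theta^{-1}(y)$ choose a point that maximizes $x'M_0x/|Q(x)|$, and let $M_y=tM_0+\sum\mu_jH_j$ be given by (1) at that point. On $\theta^{-1}(y)$ one has
$$\frac{x'M_yx}{|Q(x)|}=t\,\frac{x'M_0x}{|Q(x)|}+\mu'y,$$
so $x'M_yx\le0$ on all of $\theta^{-1}(y)$. Therefore the compact set $\theta(\{x\in S_\delta:x'M_yx\ge\eta\})$ misses $y$.

The complements of these compact sets form an open cover of $D$. Combining the $M_y$ by a subordinate partition of unity gives a continuous map $M:D\to\mathcal M$ with
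$$x'M(\theta(x))x<\eta\quad\text{for }x\in S_\delta.\tag{4}$$
Extend it continuously to $Y$ by $M(0)=M^*$ and
$$M(sy)=(1-s)M^*+sM(y),\qquad y\in D,\ 0\le s\le 1.$$

Define $q:S\to Y$ by
$$q(x)=\min\{1,\ |Q(x)|/\delta-1\}\,\theta(x)\quad\text{on }S_\delta,\qquad q(x)=0\quad\text{elsewhere}.$$
This map is continuous and even. By (3) and (4),
$$x'M(q(x))x<\eta\quad\text{for all }x\in S.\tag{5}$$

In the first case of step 1 let $B$ be empty. In the second let
$$B=\{y\in Y:d'M(y)d\ge2\eta\}.$$
This set is compact. It is star-shaped about $0$, since it contains $0$ and $M$ is affine along rays.

Put $U=Y\setminus B$. As $Y$ is contractible, $B$ is empty or contractible, and $\rho\ge1$, one has in both cases
$$H_c^\rho(U)=H^\rho(Y,B)=0,\qquad \lambda_\rho(M(y))>\eta\quad\text{for }y\in U.\tag{6}$$

*Step 3. A cohomology group that both vanishes and does not.* Form the compact set
$$X=\{(y,[x])\in Y\times P:\ x'M(y)x\le\eta|x|^2\},$$
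with its projections $\pi:X\to Y$ and $\tau:X\to P$. Put $X_B=\pi^{-1}(B)$.

Consider the fiber of $\pi$ over $y$. Shrinking the component of $x$ in the positive eigenspace of $M(y)-\eta I$ deforms this fiber onto the projective space of the nonpositive eigenspace (both may be empty). This has two consequences for the sheaves $\mathcal R^j=R^j\pi_*\mathbb Z_2$ on $U$.

First, by (6), the nonpositive eigenspace has dimension at most $\nu-\rho$. So $\mathcal R^j=0$ for $j\ge\nu-\rho$.

Second, the mod 2 cohomology of $P$ restricts onto that of any projective subspace. So for $j\le\nu-1$ the generator of $H^j(P)$, pulled back by $\tau$, defines a surjection from the constant sheaf $\mathbb Z_2$ onto $\mathcal R^j$. If $\mathcal K$ is its kernel, the sequence
$$H_c^\rho(U)\longrightarrow H_c^\rho(U;\mathcal R^j)\longrightarrow H_c^{\rho+1}(U;\mathcal K)$$
is exact. Its outer terms vanish by (6) and (a).

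Thus $H_c^p(U;\mathcal R^j)$ vanishes unless $p\le\rho-1$ and $j\le\nu-\rho-1$. These inequalities give $p+j\le\nu-2$. By (b),
$$H^{\nu-1}(X,X_B)=H_c^{\nu-1}(\pi^{-1}(U))=0.\tag{7}$$

On the other hand, by (5), the formula $\sigma([x])=(q(x),[x])$ defines a continuous map $\sigma:P\to X$ with $\tau\sigma$ the identity. The compact set $T=\tau(X_B)$ is a proper subset of $P$: it is empty in the first case and misses $[d]$ in the second. The natural map $H^{\nu-1}(P,T)\to H^{\nu-1}(P)$ factors as
$$H^{\nu-1}(P,T)\xrightarrow{\ \tau^*\ }H^{\nu-1}(X,X_B)\xrightarrow{\ \sigma^*\ }H^{\nu-1}(P).$$
It is nonzero by (c) and zero by (7). This contradiction proves lemma 1.

LEMMA 2. *If a symmetric matrix $M$ has at most $\rho-1$ positive eigenvalues and $d'Md\le0$, then $M$ is negative semidefinite on a subspace of codimension at most $\rho-1$ that contains $d$.*

PROOF. For $\varepsilon>0$, the form $M-\varepsilon I$ is negative definite on the span of $d$. Enlarge this span to a maximal subspace on which the form is negative definite. By the law of inertia its codimension is at most $\rho-1$. Take a limit of these subspaces along a sequence $\varepsilon\to0$.

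## 3. Lagrange multipliers with few directions of ascent

MAXIMUM PROBLEM. *To find an $x^0$ that locally maximizes $g(x)$ subject to $F(x)\ge0$, where $F=(f_1,\dots,f_m)$.*

Let $x^0$ satisfy the constraints. Those inactive at $x^0$ receive the multiplier zero and are omitted, so that $F(x^0)=0$. Put
$$c=\nabla g(x^0),\qquad A=F'(x^0),\qquad N=\ker A,$$
$$H(v)=\sum v_hf_h'',\qquad \Phi(u)=g''+H(u).$$
Thus $\Phi(u)$ is the Hessian of $\phi(\cdot,u)$ at $x^0$. The rows of $A$ are denoted by $a_h'$.

DEFINITIONS. A *Kuhn–Tucker vector* is a $u\ge0$ with $c+A'u=0$. A *John vector* [21] is a nonzero $(u_0,u)\ge0$ with $u_0c+A'u=0$. A direction $d$ is *critical* if $Ad\ge0$ and $c'd\ge0$.

Throughout the rest of the paper, $r$ is any positive integer such that
$$\operatorname{rank}F'(x)\le\operatorname{rank}A+r\quad\text{for all }x\text{ near }x^0.\tag{8}$$
This imposes no condition on the problem, since every large $r$ satisfies (8).

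The proofs give a finer bound, which depends only on derivatives at $x^0$. Let $K$ be the space of vectors $v$ for which $(0,v)$ is a linear combination of John vectors. Then $K\subset\ker A'$, and $K$ contains all differences of Kuhn–Tucker vectors. For a subspace $E$, let $\rho(E)$ be the least positive integer such that, for every $x\in E$, the bilinear form
$$(v,z)\longmapsto z'H(v)x,\qquad v\in K,\ z\in E,$$
has rank at most $\rho(E)$. Evidently $\rho(E)\le\max(\dim K,1)$.

LEMMA 3. *One has $\rho(N)\le r$, and $\rho(N+\mathbb Rd)\le r+1$ for every $d$.*

PROOF. (For $r=1$ compare [10].) Fix any $x\in\mathbb R^n$. Let $a$ be the rank of $A$, and let $b$ be the rank of $(v,z)\mapsto z'H(v)x$ on $\ker A'\times N$.

Choose $v_i,z_j$, for $i,j\le a$, so that the matrix $A_1=(v_i'Az_j)$ is nonsingular. Choose $v_i\in\ker A'$ and $z_j\in N$, for $a<i,j\le a+b$, so that $A_2=(z_j'H(v_i)x)$ is nonsingular. Then
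$$\big(v_i'F'(x^0+tx)z_j\big)=\begin{pmatrix}A_1+O(t)&O(t)\\O(t)&tA_2+o(t)\end{pmatrix}.$$
The determinant is $t^b(\det A_1\det A_2+o(1))$, so $b\le r$ by (8). This proves the first inequality. Allowing $z$ one more dimension raises the rank by at most one, which proves the second.

QUALIFICATION. Put $V(x)=\sum f_h(x)^-$. It will be assumed that, for some $\kappa\ge0$,
$$g(x)\le g(x^0)+\kappa V(x)+o(|x-x^0|^2)\quad\text{as }x\to x^0.\tag{9}$$

Without its remainder term, (9) is the exact penalty form of Clarke's calmness [15]. It is necessary for a saddle value, for if $x^0$ maximizes $\phi(\cdot,u^0)$, then (9) holds with $\kappa=\max u_h^0$.

Condition (9) also holds at every local maximum where the constraints have a *local error bound*, that is, where the distance from $x$ to the constraint set is $O(V(x))$. To see this, compare $g(x)$ with the value of $g$ at a nearest feasible point. The error bound is in turn implied by the Mangasarian–Fromovitz condition, by quasinormality [24], and by the constrained constant rank condition used in [4] (see [3]).

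The next lemma is known in substance [11], [20].

LEMMA 4. *Assume (9), and let $\Lambda$ be the set of Kuhn–Tucker vectors with all components at most $\kappa$. Then every $d\in N$ is critical, and for every critical $d$ there is a $u\in\Lambda$ with $d'\Phi(u)d\le0$.*

PROOF. If $Ad\ge0$, then $V(x^0+td)=O(t^2)$ for $t>0$, and (9) gives $c'd\le0$. So $c'd=0$ for critical $d$ and for $d\in N$.

Let $d$ be critical and let $J=\{h:a_h'd=0\}$. For any $w$, substitute $x=x^0+td+\tfrac12t^2w$ in (9). The constraints outside $J$ are satisfied for small $t>0$. Dividing by $\tfrac12t^2$ and passing to the limit gives
$$c'w+d'g''d\le\kappa\sum_{h\in J}(a_h'w+d'f_h''d)^-.$$
Let $u$ range over the box where $0\le u_h\le\kappa$ for $h\in J$ and $u_h=0$ otherwise. The last inequality says that
$$\sup_w\ \min_u\ \{(c+A'u)'w+d'\Phi(u)d\}\le0.$$
The expression is affine in each variable and the box is compact, so the two operations can be interchanged [25]. Hence one $u$ in the box makes the expression nonpositive for all $w$. This forces $c+A'u=0$ and $d'\Phi(u)d\le0$.

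THEOREM 1. *Assume (9). Let $d$ be a critical direction, possibly zero, and let $E=N+\mathbb Rd$. Then there are a Kuhn–Tucker vector $u^0$ and a subspace $\Pi$, with $d\in\Pi\subset E$, such that $\Phi(u^0)$ is negative semidefinite on $\Pi$ and*
$$\dim\Pi\ \ge\ \dim E-\rho(E)+1\ \ge\ \dim N-r+1.\tag{10}$$
*In particular, for some Kuhn–Tucker vector the Hessian of the Lagrangian has at most $r-1$ positive eigenvalues on $N$.*

PROOF. By lemma 4 with $d=0$, the compact convex set $\Lambda$ is not empty. There is nothing more to prove if $E=\{0\}$. Otherwise restrict all forms to $E$, and take
$$\mathcal M=\{\Phi(u):u\in\Lambda\},\qquad\mathcal H=\{H(v):v\in K\},\qquad M_0=\Phi(\bar u),$$
with any $\bar u\in\Lambda$. Then $\mathcal M\subset M_0+\mathcal H$, and the rank hypothesis of lemma 1 holds with $\rho=\rho(E)$.

For each $x\in E$, one of $x$ and $-x$ lies in $N+\mathbb R_+d$ and is therefore critical. So lemma 4 gives condition (1). Lemma 1(ii) now provides $u^0$, and lemma 2 provides $\Pi$.

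The second inequality in (10) follows from lemma 3, applied separately for $d\in N$ and $d\notin N$. The last assertion is the case $d=0$. This proves theorem 1.

One multiplier therefore serves for all of $E$ whenever $\rho(E)=1$. For $E=N$ this covers a rise in rank of at most one. It also covers a segment of multipliers, the case of Baccari and Trad [9], since then $\dim K\le1$.

## 4. An equivalence theorem without concavity

The next theorem assumes neither concavity nor a constraint qualification.

THEOREM 2 (Equivalence theorem). *For a point $x^0$ satisfying the constraints, the following are equivalent.*

(A) *There are $\gamma>0$ and $\kappa\ge0$ such that*
$$g(x)+\gamma|x-x^0|^2\le g(x^0)+\kappa V(x)\quad\text{for all }x\text{ near }x^0.$$

(B) *For every critical $d\ne0$ there are a Kuhn–Tucker vector $u^0$, a number $\beta>0$, and a subspace $\Pi$ of dimension at least $\dim N-r+1$, with $d\in\Pi\subset N+\mathbb Rd$, such that*
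$$\phi(x,u^0)+\beta|x-x^0|^2\le\phi(x^0,u^0)\le\phi(x^0,u)\tag{11}$$
*for all $u\ge0$ and all $x\in x^0+\Pi$ near $x^0$.*

PROOF. Assume (A). The objective $g(x)+\gamma|x-x^0|^2$ satisfies (9), and it has the same Kuhn–Tucker vectors and critical directions as $g$. Theorem 1 gives $u^0$ and $\Pi$ with $z'\Phi(u^0)z\le-2\gamma|z|^2$ on $\Pi$. The gradient of $\phi(\cdot,u^0)$ vanishes at $x^0$, so Taylor's formula gives the left inequality of (11) with $\beta=\gamma/2$. The right inequality is complementary slackness.

The converse is the classical sufficiency argument. Assume (B) and suppose that (A) fails. Then there are points $x_k=x^0+t_kd_k$, with $t_k>0$, $t_k\to0$ and unit vectors $d_k\to d$, such that
$$g(x_k)+t_k^2/k>g(x^0)+kV(x_k).$$
Dividing by $t_k$ shows that $c'd\ge0$ and $V(x_k)/t_k\to0$. So $d$ is critical.

Take $u^0$ and $\beta$ from (B). Then $d'\Phi(u^0)d\le-2\beta$. But as soon as $k$ exceeds all components of $u^0$,
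$$\phi(x_k,u^0)\ge g(x_k)-kV(x_k)>\phi(x^0,u^0)-t_k^2/k.$$
By Taylor's formula this gives $d'\Phi(u^0)d\ge0$, a contradiction. This proves theorem 2.

If the constraints have a local error bound, (A) says just that $g(x)\le g(x^0)-\gamma|x-x^0|^2$ for all feasible $x$ near $x^0$, with some $\gamma>0$. This follows by the comparison with a nearest feasible point used in section 3.

## 5. Quadratic problems and limits of the result

Kuhn and Tucker obtain saddle values for quadratic problems whose quadratic parts are all negative semidefinite. For arbitrary quadratic parts, one has the following.

THEOREM 3. *Let $g$ and the $f_h$ be polynomials of degree at most two, and assume (9). For every critical $d$ there are a Kuhn–Tucker vector $u^0$ and a subspace $\Pi$ containing $d$, of dimension at least $\dim N-r+1$, such that*
$$\phi(x,u^0)\le\phi(x^0,u^0)\le\phi(x^0,u)\quad\text{for all }x\in x^0+\Pi\text{ and all }u\ge0.$$

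PROOF. Use theorem 1 and the identity $\phi(x^0+z,u^0)=\phi(x^0,u^0)+\tfrac12z'\Phi(u^0)z$.

*Example 1. The bound in theorem 1 is attained for every $r$.* The construction extends the idea of the examples in [6], [7]. By compactness of the sphere, there are unit vectors $e_1,\dots,e_m$ in $\mathbb R^r$ with
$$\max_h(e_h'y)^2\ge\tfrac23|y|^2\quad\text{for all }y.$$
For $x=(y,z)\in\mathbb R^r\times\mathbb R$, maximize $g=z$ subject to
$$f_h=|y|^2-\tfrac74(e_h'y)^2-z\ge0,\qquad h=1,\dots,m.$$
The constraints imply $z\le-\tfrac16|y|^2$, so the origin is the unique global maximum. Every $f_h$ has gradient $(0,-1)$ there. Hence the Mangasarian–Fromovitz condition holds, $A$ has rank one, and $N$ is the $y$-space. Condition (8) holds because there are only $r+1$ variables.

The Kuhn–Tucker vectors are the $u\ge0$ with unit sum, and on $N$
$$\Phi(u)=2\Big(I-\tfrac74\sum u_he_he_h'\Big).$$
The subtracted matrix is positive semidefinite with trace $7/4$. So at most one of its eigenvalues is as large as $1$. Thus *every* Kuhn–Tucker vector gives at least $r-1$ positive eigenvalues on $N$.

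Adjoining variables $w$ and taking $g=z-|w|^2$ gives the same result for any larger dimension of $N$.

*Example 2. The qualification of [22] cannot replace (9).* For $(y,z)\in\mathbb R^p\times\mathbb R$, maximize $g=\tfrac12|y|^2-z$ subject to
$$f_1=z\ge0,\qquad f_2=(z-|y|^2)(|y|^2+z^2)\ge0.$$
The constraint set is $z\ge|y|^2$, and the origin is the maximum.

A direction $(\xi,\zeta)$ satisfies the linearized constraints at the origin if $\zeta\ge0$. It is then tangent to the feasible arc $(t\xi,\ t\zeta+t^2|\xi|^2)$. At every other boundary point only $f_2$ is active, and its gradient is not zero. So the qualification of [22] holds everywhere.

Condition (8) holds with $r=1$. Yet $f_1''=f_2''=0$, so every Kuhn–Tucker vector gives $p$ positive eigenvalues on $N$, and $p$ is arbitrary.

## 6. A multiplier rule without qualification

THEOREM 4. *If $x^0$ is a solution of the maximum problem, there is a John vector $(u_0,u)$ for which $u_0g''+H(u)$ has at most $\rho(N)-1\le r-1$ positive eigenvalues on $N$.*

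PROOF. Let $\Lambda_1$ be the compact convex set of John vectors with unit component sum. It will first be shown that for each $d\in N$ some member of $\Lambda_1$ satisfies
$$d'(u_0g''+H(u))d\le0.\tag{12}$$

Suppose $c'd=0$. For no $w$ can the numbers $c'w+d'g''d$ and $a_h'w+d'f_h''d$ all be positive. Otherwise the points $x^0+td+\tfrac12t^2w$ would be feasible and better than $x^0$ for small $t>0$. The minimax argument of lemma 4, with the unit simplex in place of the box, gives (12).

Suppose $c'd\neq0$, and change the sign of $d$ so that $c'd>0$. Now the numbers $a_h'w+d'f_h''d$ alone cannot all be positive. The same argument gives (12) with $u_0=0$.

In particular $\Lambda_1$ is not empty, which settles the case $N=\{0\}$. Otherwise restrict all forms to $N$. Let $\mathcal M$ consist of the matrices $u_0g''+H(u)$ arising from $\Lambda_1$, and let $\mathcal H=\{H(v):v\in K\}$.

If a Kuhn–Tucker vector $\bar u$ exists, take $M_0=\Phi(\bar u)$. Then
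$$u_0g''+H(u)=u_0M_0+H(u-u_0\bar u),\qquad u-u_0\bar u\in K.$$
If none exists, every John vector has $u_0=0$ and $u\in K$; take $M_0=0$. In both cases lemma 1(i) applies with $\rho=\rho(N)$, and lemma 3 completes the proof.

This supplies a second qualification for the last assertion of theorem 1. Suppose that $H(u)$ has at least $r$ positive eigenvalues on $N$ for every nonzero $u\ge0$ with $A'u=0$. Then the vector of theorem 4 must have $u_0>0$, and $u/u_0$ is a Kuhn–Tucker vector with at most $r-1$ positive eigenvalues on $N$.

Since all John vectors in example 1 have $u_0>0$, the bound of theorem 4 is also sharp.

## 7. Other types of constraints

*Case 1: Equations.* Write $f_h=0$ as the pair $f_h\ge0$, $-f_h\ge0$. This changes neither $N$ nor the ranks in (8), and it contributes $|f_h|$ to $V$. Theorems 1, 2 and 3 then apply, with a multiplier of either sign for each equation. Theorem 4 gives no information here, because the pair has a John vector with zero Hessian.

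*Case 2: Cone constraints.* Let the constraint be $F(x)\in\Gamma$, where $\Gamma$ is a closed convex cone and $F(x^0)=0$. Semidefinite and second order cone constraints can be reduced locally to this form [13]; ranks and Hessians then refer to the reduced map. For such problems, semidefiniteness of the Hessian under a constant rank assumption is treated in [16].

Let $V(x)$ be the distance from $F(x)$ to $\Gamma$, and let $\Gamma^*=\{u:u'y\ge0\text{ for all }y\in\Gamma\}$.

THEOREM 5. *For the cone constraint, assume (8) and (9). For each $d\in N$ there is a $u^0\in\Gamma^*$, with $c+A'u^0=0$, such that $\Phi(u^0)$ is negative semidefinite on a subspace of $N$ that contains $d$ and has codimension at most $r-1$ in $N$.*

PROOF. One has
$$-\kappa\operatorname{dist}(y,\Gamma)=\min\{u'y:\ u\in\Gamma^*,\ |u|\le\kappa\}.$$
So, for directions in $N$, the proof of lemma 4 applies with this compact convex set in place of the box. It gives condition (1) on $N$ for
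$$\mathcal M=\{\Phi(u):\ u\in\Gamma^*,\ |u|\le\kappa,\ c+A'u=0\}.$$
This set lies in a translate of $\mathcal H=\{H(v):A'v=0\}$. The proof of lemma 3 shows that $\mathcal H$, restricted to $N$, satisfies the rank hypothesis of lemma 1 with $\rho=r$. Lemmas 1(ii) and 2 complete the proof.
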